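# Sharp Limits on Tuning and Coordinating Recommendation Sets in AI-Assisted Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Jhunjhunwala and Kanoria (2026) model an AI assistant that fills a menu with independent draws, taken either from its posterior over the user's preferences or from a tuned distribution. Preferences are unit vectors, every unit vector is a product, and utility is the dot product. They compare the two schemes for von Mises–Fisher posteriors. We determine how far each scheme can be improved, in the worst case over all posteriors and dimensions.

Let $P_n$, $T_n$ and $C_n$ be the expected utilities of an $n$-item menu under posterior sampling, under the best i.i.d. sampling, and under the best coordinated choice. We prove that

$$P_n\ge \tfrac23\,T_n^2-O(1/n),\qquad P_n\ge \tfrac12\,C_n^2-O(1/n),\qquad T_n\ge\Big(1-\frac1{2\sqrt e}-o(1)\Big)C_n ,$$

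and that all three constants are best possible as $n\to\infty$. The last constant, about $0.697$, exceeds the classical correlation gap $1-1/e$. It is attained by blending products with Poisson–Dirichlet weights. It holds for every $n$ when preferences have pairwise nonnegative dot products. Finally, let the menu size be optimized under the search cost $(c_s/d)\log n$ in dimension $d$, with the message channel held fixed. The largest possible payoff gain from coordination is then $c_s(\log\log d+o(1))/d$.

## 1 Introduction

An assistant that has heard a shopper's request is usually still unsure what she wants, so it shows several products. If it is a generative model, the easiest way to produce them is to run the model several times. A designer can improve on this default in two steps. The first is to *tune* the distribution from which the products are drawn. The second is to *coordinate* the products, so that each covers tastes the others miss.

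Dong, Jhunjhunwala and Kanoria (2026), henceforth DJK, study the first step. Their user sends a von Mises–Fisher (vMF) message of fidelity $\rho$. In high dimension, a single posterior sample has utility $\rho^2$, and tilting it toward the message raises this to $\rho$. Their Theorem 7 shows that a deterministic tilt is asymptotically as good as a randomized one. These results rest on the symmetry of the vMF posterior about one axis, and every menu they consider is i.i.d. A request with several possible readings has no such symmetry.

**Research Question.** *Over all messages a user might send, how much can tuning add to posterior sampling, and how much can coordination add to tuning?*

### 1.1 Main Contributions

We answer both parts with guarantees that hold in every dimension, and with examples that match them for large menus.

#### 1.1.1 Model

We keep the products, utility and costs of DJK, and allow any message channel. We compare three agents that hold the same posterior: one samples from it, one samples i.i.d. from the best distribution, and one picks the best menu. All our examples can be approximated arbitrarily well by posteriors under DJK's uniform prior, at finite communication cost.

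#### 1.1.2 Results and Insights

| Comparison | Best constant for large menus | Extremal posterior |
|---|---|---|
| $P_n$ against $T_n^2$ (Theorem 3) | $2/3$ | a diffuse majority and $2n$ rare tastes |
| $P_n$ against $C_n^2$ (Theorem 4) | $1/2$ | a diffuse majority and $n-1$ rare tastes |
| $T_n$ against $C_n$ (Theorem 8) | $1-1/(2\sqrt e)$ | $n$ equally likely orthogonal tastes |

**The gain from tuning.** The square-root improvement from $\rho^2$ to $\rho$ can be exceeded, but asymptotically by a factor of at most $\sqrt{3/2}$. For the coordinated agent the factor is $\sqrt2$, and we find the entire worst-case curve.

**The gain from coordination.** Independent draws from the items of an optimal menu can miss a fraction $1/e$ of them. The agent does better by replacing half of its draws with blends of several items. The blending weights must vary: on the extremal posterior, a single fixed weight gives no asymptotic improvement over $1-1/e$.

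**Longer menus.** We obtain all three comparisons when the weaker agent shows $Ln$ items, for any fixed $L>0$. A logarithmic search cost makes extra items cheap, and coordination then adds very little to the payoff (Theorem 10). It matters when the number of slots is fixed.

### 1.2 Related Work

**AI-Assisted Search.** The closest work is DJK. Castro, Gao and Martin (2023) study costly communication with an AI that returns one output. The coordinated objective $C_n$ is that of Bayesian recommendation sets (Viappiani and Boutilier 2010) and of segmentation problems (Kleinberg, Papadimitriou and Raghavan 2004).

**Posterior Sampling and Quantization.** One posterior sample has twice the squared error of the posterior mean (see Blau and Michaeli 2018). On the sphere this is the identity $P_1=C_1^2$. Applying this fact cluster by cluster, as our proof of Theorem 4 begins by doing, is familiar from Arthur and Vassilvitskii (2007). An optimal list is a quantizer of the posterior (Zlatanov et al. 2026). Classical comparisons of random and optimal quantizers fix the distribution and let $n$ grow (Graf and Luschgy 2000). Here the distribution and the dimension may depend on $n$.

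**Correlation Gaps.** For monotone submodular set functions, independent sampling retains a fraction $1-1/e$ of the value, and this is tight (Calinescu et al. 2011; Agrawal et al. 2012). Our larger constant comes from recommending products outside the optimal menu.

**Techniques.** Bounding an expected maximum through a second moment goes back to Gumbel (1954) and Hartley and David (1954). Inequality (5) below has the form of Border's (1991) feasibility condition. Uniform stick-breaking is a standard construction of the Poisson–Dirichlet law (Arratia, Barbour and Tavaré 2003). We take from Boix-Adserà, Edelman and Jayanti (2021) the use of a Dirichlet vector to obtain power-law marginals under an exact budget.

## 2 Model Description

The preference $h$ and each product $\theta$ lie in $\mathcal S^{d-1}$, where $d\ge2$. A user who sees $\theta_1,\dots,\theta_n$ receives $\max_j\langle h,\theta_j\rangle$. After a message $m$, the agent has a posterior $\mu$, which may be any Borel probability measure on the sphere. For $h\sim\mu$ and a menu independent of $h$, define

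$$
\begin{aligned}
P_n(\mu)&=\mathbb E\max_{j\le n}\langle h,\theta_j\rangle, &&\theta_j\sim\mu\ \text{ i.i.d.},\\
T_n(\mu)&=\sup_q\ \mathbb E\max_{j\le n}\langle h,\theta_j\rangle, &&\theta_j\sim q\ \text{ i.i.d.},\\
C_n(\mu)&=\max_{\theta_1,\dots,\theta_n}\mathbb E\max_{j\le n}\langle h,\theta_j\rangle .
\end{aligned}
$$

The supremum is over all distributions on the sphere, so it includes the tilted distributions of DJK. All three quantities are nondecreasing in $n$, and $0\le P_n\le T_n\le C_n\le1$. We call $\mu$ *acute* if $\langle h,h'\rangle\ge0$ for all $h,h'$ in its support. This holds, for example, when all features are nonnegative.

**Objective.** Fix a prior and a message channel with $I(h;m)<\infty$, and let $\mu_m$ be the posterior. The payoff of agent $X\in\{P,T,C\}$ is

$$\Pi^X=\sup_{n\ge1}\big\{\mathbb E X_n(\mu_m)-\lambda_s\log n\big\}-\lambda_c I(h;m).\tag{1}$$

Logarithms are natural, and $x_\pm=\max\{\pm x,0\}$.

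### 2.1 Decomposition of a Posterior into Segments

**Lemma 1 (Segments).** *For every $\mu$ and $n$ there are a Borel partition $A_1,\dots,A_n$ of the sphere, unit vectors $v_i$ and numbers $r_i\in[0,1]$ with the following properties, where $p_i=\mu(A_i)$.*

1. *$\mathbb E[h\mathbf 1_{A_i}]=p_ir_iv_i$ and $C_n(\mu)=\sum_ip_ir_i$.*
2. *Every random menu independent of $h$ satisfies $\mathbb E\max_j\langle h,\theta_j\rangle\ge C_n(\mu)\min_i\mathbb E\max_j\langle v_i,\theta_j\rangle$.*
3. *If $\mu$ is acute, then $\langle v_i,v_j\rangle\ge0$ for all $i,j$.*

**Lemma 2 (Realization by a message).** *For every $\mu$ and $\eta>0$, there is a channel with $I(h;m)<\infty$ under the uniform prior such that $|X_n(\mu_m)-X_n(\mu)|\le2\eta$ for all $m$, all $n$ and all $X\in\{P,T,C\}$.*

By Lemma 2, a worst case over posteriors is also a worst case over message channels under DJK's prior. Both lemmas are proved in Appendix A.

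## 3 Main Results and Insights under Posterior Sampling

### 3.1 Intuition behind the Square Law

Posterior sampling loses utility in two ways. First, a sample carries the idiosyncrasies of another user. In a segment with mean $rv$, the product $v$ earns $r$, while a sample from the segment earns $r^2$. Second, rare tastes get too few slots. If about $n$ niches have total probability $x$, posterior sampling serves a fraction of order $x$ of them and earns order $x^2$. An agent that gives them nearly all its slots earns order $x$.

Both losses can occur together, because one large segment needs only a few slots. Let $\mathbf e_0,\dots,\mathbf e_M,\mathbf f_1,\dots,\mathbf f_D$ be orthonormal, and define $\mu(M,x,r,D)$ as follows:

- with probability $x$, the preference is uniform on $\mathbf e_1,\dots,\mathbf e_M$;
- otherwise it is $r\mathbf e_0+\sqrt{1-r^2}\,\mathbf f_J$, with $J$ uniform on $\{1,\dots,D\}$.

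This posterior is acute. A niche user gets $1$ if her own vector is drawn and $0$ otherwise. Any other user gets at most $r^2$ unless her own vector is drawn. Hence

$$P_k\le x\big(1-(1-x/M)^k\big)+(1-x)r^2+k/D.\tag{2}$$

The next two theorems show that this family is asymptotically extremal.

### 3.2 Theoretical Results for Large Menus

**Theorem 3 (Gain from tuning).** *For all $\mu$, $n$ and $k$,*

$$P_k(\mu)\ \ge\ \frac{T_n(\mu)^2}{1+\beta}-\frac2{k+1},\qquad \beta=\frac{n^2}{(2n-1)k}.$$

*The term $2/(k+1)$ can be dropped if $\mu$ is acute. Conversely, let $k_n/n\to L\in(0,\infty)$ and $c>2L/(2L+1)$. There are $\eta>0$ and acute posteriors $\mu_n$, in growing dimension, with $P_{k_n}(\mu_n)\le c\,T_n(\mu_n)^2-\eta$ for all large $n$.*

For $k=n$ the coefficient is $(2n-1)/(3n-1)$, which tends to $2/3$. The proof links two users when they would choose the same product from a tuned menu. Linked users are correlated on average. We show that a posterior menu contains a linked user often enough to collect this correlation.

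For the comparison with a coordinated menu, define for $u\in[0,1]$

$$\varphi_L(u)=\min_{0\le x\le u}\Big\{x(1-e^{-Lx})+\frac{(u-x)^2}{1-x}\Big\},\qquad\text{with }0/0=0.$$

**Theorem 4 (Worst-case curve).** *For all $\mu$, $n$ and $k$,*

$$P_k(\mu)\ge\varphi_{k/n}\big(C_n(\mu)\big)-\frac2{k+1},$$

*and the last term can be dropped if $\mu$ is acute. Conversely, for all $n\ge3$, $k\ge1$ and $u\in[0,1]$, there is an acute $\mu$ in some dimension with $C_n(\mu)\ge u$ and $P_k(\mu)\le\varphi_{k/n}(u)+1/(n-2)$.*

Since $1-e^{-Lx}\ge Lx/(1+Lx)$, the Cauchy–Schwarz inequality gives the first bound in

$$\frac{L}{L+1}\,u^2\le\varphi_L(u)\le u^2.\tag{3}$$

The second bound comes from $x=0$. Taking $x=u/2$ shows that $\varphi_1(u)\sim u^2/2$ as $u\to0$, so the constant $1/2$ in the abstract is best possible. At the other end, $\varphi_1(1)=1-1/e$.

### 3.3 Theoretical Results for Every Menu Size

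For small menus, the additive term above can exceed the main term. It can be removed at the price of a smaller constant.

**Proposition 5.** *For all $\mu$ and $n$, we have $P_n(\mu)\ge\frac37C_n(\mu)^2$. The constant $3/7=0.4285\ldots$ cannot be replaced by $0.429$.*

The results of this section are proved in Appendix B.

## 4 Recommendations from a Tuned Distribution

### 4.1 Intuition behind Blending

Let $\nu_n$ be uniform on $n$ orthonormal vectors, so that $C_n(\nu_n)=1$. A product can give utilities $a_1,\dots,a_n\ge0$ to these tastes whenever $\sum_ia_i^2=1$. Small amounts of utility are therefore cheap. The agent can use them to insure users whose ideal item is not drawn.

Suppose the agent draws $k=Ln$ items. Let $N(t)$ be the expected number that give a particular user more than $t$. Her utility is about $\int_0^1(1-e^{-N(t)})\,dt$, and the unit norm forces $\int_0^12tN(t)\,dt\le L$. The solution of this relaxed problem is

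$$N_L(t)=\Big(\log\frac bt\Big)_+,\qquad b=\begin{cases}\sqrt{2L},&L\le1/2,\\ e^{L-1/2},&L\ge1/2,\end{cases}$$

with value

$$\tau(L)=\int_0^1\big(1-e^{-N_L(t)}\big)\,dt=\begin{cases}\sqrt{L/2},&L\le1/2,\\ 1-\tfrac12e^{1/2-L},&L\ge1/2.\end{cases}$$

The relaxation imposes the norm constraint only on average. The following lemma shows that the constraint can be met on every draw.

**Lemma 6 (Weights).** *For every $L>0$ there are random $a_1,a_2,\ldots\ge0$ with $\sum_ja_j^2=1$ almost surely and $L\sum_j\mathbb P(a_j>t)=N_L(t)$ for all $t\in(0,1)$.*

For $L=1$, we toss a fair coin. On heads there is a single weight equal to $1$. On tails the squared weights are the pieces of a uniformly broken stick, which have the Poisson–Dirichlet law with parameter $1$.

The segment directions of a general posterior are not orthogonal. The next lemma shows that only negative correlations obstruct a blend.

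**Lemma 7 (Blends).** *Let $v_1,\dots,v_G$ be unit vectors with pairwise dot products at least $-\varepsilon/G$, where $0\le\varepsilon<1$. For every $a\in[0,\infty)^G$ with $\|a\|\le1$, there is a unit vector $\theta(a)$, measurable in $a$, such that $\langle v_i,\theta(a)\rangle\ge(1-\varepsilon)a_i$ for all $i$.*

A large family of unit vectors cannot have all its dot products below a fixed negative number. Ramsey's theorem therefore lets us arrange almost all segments into groups to which Lemma 7 applies.

### 4.2 Theoretical Results for Large Menus

**Theorem 8 (Price of independence).** *If $k_n/n\to L\in(0,\infty)$, then*

$$\lim_{n\to\infty}\ \inf_{d,\mu}\ \frac{T_{k_n}(\mu)}{C_n(\mu)}=\tau(L).$$

*For $k_n=n$, the infimum equals $1-\frac1{2\sqrt e}+O\big(e^{-\sqrt{\log n}/5}\big)$. Moreover, for all $n$ and $k$:*

1. *$T_k(\nu_n)\le\tau(k/n)+1/k$ in every dimension $d\ge n$.*
2. *Fix $\rho\in(0,1)$. Let $\mu_d$ be the equal mixture of $n$ vMF distributions with orthonormal centers and precision $\kappa=\rho(d-3)/(1-\rho^2)$. Then $\limsup_{d\to\infty}T_k(\mu_d)/C_n(\mu_d)\le\tau(k/n)+1/k$.*

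Part 2 needs only a small change to the message of DJK. Place their message at a random position in an otherwise uniformly random orthonormal list of length $n$. This describes a request with $n$ possible readings. Its posterior is $\mu_d$, and by data processing its communication cost is at most that of the original message.

Variable weights are needed on $\nu_n$. Suppose that every positive alignment of a sampled product with one of the $n$ tastes equals one fixed number $t$. Each product then serves at most $j=\lfloor t^{-2}\rfloor$ tastes. By inequality (7) in Appendix C, $n$ draws earn at most

$$\frac{1-e^{-j}}{\sqrt j}+\frac1n\le1-\frac1e+\frac1n .$$

### 4.3 Theoretical Results for Every Menu Size

**Theorem 9 (Finite menus).**

1. *If $\mu$ is acute, then $T_n(\mu)\ge\big(1-\frac1{2\sqrt e}\big)C_n(\mu)$ for every $n$.*
2. *For every $\mu$ and all $n,k\ge2$, we have $T_k(\mu)\ge\big(1-(1-1/n)^{k-1}\big)C_n(\mu)$. In particular $T_n(\mu)\ge C_n(\mu)/2$, with equality when $n=2$ and $\mu$ is uniform on two opposite points.*

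Coordination can therefore double the utility of a tuned menu, and can never do more. For acute posteriors, and asymptotically for all posteriors, the largest factor is $1/\tau(1)\approx1.435$.

### 4.4 Comparison of the Three Agents under Search Costs

We now let each agent choose its menu size, using DJK's scaling of the search cost.

**Theorem 10 (Payoff gaps).** *Fix $c_s>0$ and let $\lambda_s=c_s/d$. Take the suprema below over all priors on $\mathcal S^{d-1}$ and all channels with finite mutual information. As $d\to\infty$,*

$$\sup\,(\Pi^C-\Pi^T)=\frac{c_s\,(\log\log d+o(1))}{d},$$

$$\frac14-\frac1{2c_s}-o(1)\ \le\ \sup\,(\Pi^T-\Pi^P)\ \le\ \sup\,(\Pi^C-\Pi^P)\ \le\ \frac14+o(1).$$

*The same statements hold if the prior is required to be uniform.*

The upper bounds hold for each channel. They therefore also hold when the user optimizes the channel separately for each agent, within any common family. The lower bounds compare the agents on the same channel. The results of this section are proved in Appendix C.

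## 5 Conclusion

For arbitrary posteriors, the gain from tuning obeys the square law seen in the vMF model, up to a sharp constant. With a fixed number of slots, coordination can add a further constant factor, and random blends keep that factor below the classical correlation gap. Under DJK's search cost, the restriction to i.i.d. menus costs $O(\log\log d/d)$ for every prior and channel.

Our tuned samplers start from an optimal menu, and we have not addressed the cost of computing one. We also leave open the exact worst-case value of $T_n/C_n$ for each fixed $n\ge3$.

## Appendix A. Proofs of Basic Lemmas

### A.1 Proof of Lemma 1

An optimal menu $\theta_1^*,\dots,\theta_n^*$ exists by compactness. Let $A_i$ be the set of users who choose $\theta_i^*$, with ties broken by index. Define $r_i$ and $v_i$ by $\mathbb E[h\mathbf 1_{A_i}]=p_ir_iv_i$. When this vector is zero, set $r_i=0$ and copy $v_i$ from a segment where it is nonzero. If there is no such segment, use one common unit vector.

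We have $C_n=\sum_ip_ir_i\langle v_i,\theta_i^*\rangle\le\sum_ip_ir_i$. The menu $v_1,\dots,v_n$ earns at least $\sum_ip_ir_i$, which proves part 1.

The function $h\mapsto\max_j\langle h,\theta_j\rangle$ is convex and positively homogeneous. Jensen's inequality on each segment gives

$$\mathbb E\max_j\langle h,\theta_j\rangle\ge\sum_ip_ir_i\,\mathbb E\max_j\langle v_i,\theta_j\rangle,$$

which proves part 2. Part 3 follows by integrating $\langle h,h'\rangle\ge0$ over $A_i\times A_j$. ∎

### A.2 Proof of Lemma 2

Draw a point from $\mu$, and let $h_0$ be uniform among the points of the sphere within distance $\eta$ of it. The law $\mu'$ of $h_0$ has bounded density. This perturbation changes $T_n$ and $C_n$ by at most $\eta$, and $P_n$ by at most $2\eta$.

Let $m$ be an independent Haar orthogonal matrix and put $h=mh_0$. Then $h$ is uniform, and the posterior given $m$ is an orthogonal image of $\mu'$. The information $I(h;m)$ is the divergence of $\mu'$ from the uniform law, which is finite. All three utilities are invariant under orthogonal maps. ∎

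### A.3 Negative Utility under Posterior Sampling

Write $P_k^+=\mathbb E(\max_{j\le k}\langle h,\theta_j\rangle)_+$, where $h,\theta_1,\dots,\theta_k$ are i.i.d. from $\mu$.

**Lemma 11.** *We have $P_k\ge P_k^+-2/(k+1)$. If $\mu$ is acute, then $P_k=P_k^+$.*

*Proof.* The acute case is immediate. For unit vectors $x_0,\dots,x_k$, let $t_i=(\max_{j\ne i}\langle x_i,x_j\rangle)_-$ and $B=\{i:t_i>0\}$. For $i\in B$ and $j\neq i$ we have $\langle x_i,x_j\rangle\le-t_i$. Thus

$$0\le\Big\|\sum_{i\in B}x_i\Big\|^2\le|B|-(|B|-1)\sum_it_i .$$

This gives $\sum_it_i\le2$ when $|B|\ge2$, and that bound is trivial otherwise. For i.i.d. $x_i$, exchangeability gives $\mathbb Et_0\le2/(k+1)$. ∎

## Appendix B. Proofs of Results in Section 3

### B.1 Proof of Theorem 3

**Step 1: The chosen product.** Fix a sampler $q$, and let $U$ be the expected utility of $n$ draws from it. Let $F_h$ be the distribution function of $\langle h,\theta\rangle$ under $\theta\sim q$. With $x=\langle h,\theta\rangle$, put

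$$g(h,\theta)=n\int_0^1\big((1-w)F_h(x-)+wF_h(x)\big)^{n-1}dw .$$

This is the density, relative to $q$, of the product that user $h$ chooses when ties are broken at random. The expression being raised to the power $n-1$ is uniform on $[0,1]$ when $\theta\sim q$ and $w$ is uniform. Using Jensen's inequality for the second relation, we get

$$\int g\,dq=1,\qquad\int g^2\,dq\le\frac{n^2}{2n-1}=\beta k,\qquad U=\iint g(h,\theta)\langle h,\theta\rangle\,dq\,d\mu .$$

**Step 2: A kernel on users.** Define

$$\pi(\theta)=\int g(h,\theta)\,d\mu(h),\qquad z(\theta)=\int g(h,\theta)\,h\,d\mu(h),$$

$$K(h,h')=\int\frac{g(h,\theta)\,g(h',\theta)}{\beta+\pi(\theta)}\,dq(\theta).$$

We have $\int\pi\,dq=1$ and $|U|\le\int\|z\|\,dq$. By Cauchy–Schwarz,

$$\iint K(h,h')\langle h,h'\rangle\,d\mu\,d\mu=\int\frac{\|z\|^2}{\beta+\pi}\,dq\ge\frac{U^2}{1+\beta}.\tag{4}$$

**Step 3: Comparison with a posterior menu.** We claim that for every $h$ and every Borel set $S$,

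$$\int_SK(h,h')\,d\mu(h')\le1-(1-\mu(S))^k.\tag{5}$$

Let $\pi_S(\theta)=\int_Sg(h',\theta)\,d\mu(h')\le\pi(\theta)$. By Cauchy–Schwarz and Step 1,

$$y:=\int g(h,\theta)\pi_S(\theta)\,dq=\int_S\int g(h,\theta)g(h',\theta)\,dq\,d\mu(h')\le\beta k\,\mu(S).$$

The function $s\mapsto s/(\beta+s)$ is increasing and concave, and $g(h,\cdot)\,dq$ is a probability measure. Therefore

$$\int_SK(h,h')\,d\mu(h')\le\int g(h,\theta)\frac{\pi_S}{\beta+\pi_S}\,dq\le\frac y{\beta+y}\le\frac{k\mu(S)}{1+k\mu(S)}.$$

Since $(1-s)^k\le1/(1+ks)$ on $[0,1]$, this proves (5).

Apply (5) to $S_t=\{h':\langle h,h'\rangle>t\}$ and integrate over $t\in(0,1)$. This gives

$$\int K(h,h')\langle h,h'\rangle_+\,d\mu(h')\le\int_0^1\big(1-(1-\mu(S_t))^k\big)\,dt .$$

The average of the right side over $h\sim\mu$ is $P_k^+$. As $K\ge0$, inequality (4) yields $P_k^+\ge U^2/(1+\beta)$. Take the supremum over $q$ and apply Lemma 11.

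**Step 4: Sharpness.** Fix $0<\varepsilon<\min\{1,L\}$, and let $\mu_n=\mu(2n,\varepsilon/L,\varepsilon,n^2)$. By (2),

$$\limsup_nP_{k_n}(\mu_n)\le\varepsilon^2\Big(1+\frac1{2L}\Big).$$

Consider the sampler that returns $\mathbf e_0$ with probability $n^{-1/2}$. Otherwise it returns $\sum_{i=1}^{2n}\sqrt{S_i}\,\mathbf e_i$, where $S$ is Dirichlet with all parameters equal to $1/(2n-1)$. The marginals satisfy $\mathbb P(S_i\le s)=s^{1/(2n-1)}$.

All utilities are nonnegative. Among $n$ draws, $\mathbf e_0$ appears with probability tending to one. For $t\in(0,1)$, a niche user gets at most $t$ with probability

$$\big(1-(1-n^{-1/2})(1-t^{2/(2n-1)})\big)^n\longrightarrow t,$$

so her expected utility tends to $1/2$. Hence

$$\liminf_nT_n(\mu_n)\ge\varepsilon\Big(1+\frac1{2L}\Big)-\frac{\varepsilon^2}L .$$

The bound on $P_{k_n}$, divided by the square of this bound, tends to $2L/(2L+1)$ as $\varepsilon\to0$. A sufficiently small fixed $\varepsilon$ proves the claim. ∎

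### B.2 Proof of Theorem 4

Use the segments of Lemma 1. Put $L=k/n$, $u=C_n(\mu)$ and $x_i=np_i$. Let a user in $A_i$ take the first sample that lies in $A_i$, and count her utility as zero if there is none. Given that such a sample exists, it is an independent draw from the same segment. Thus

$$P_k^+\ge\sum_ip_ir_i^2\big(1-(1-p_i)^k\big)\ge\Sigma,\qquad \Sigma:=\sum_ip_ir_i^2(1-e^{-Lx_i}).$$

For $\omega\in[0,1]$, define

$$H_\omega(x)=\max_{0\le y\le x}y\big(e^{-Ly}-(1-\omega)^2\big).$$

The maximand is concave on $[0,1/L]$ and nonincreasing afterwards, so $H_\omega$ is concave. We claim that for $x\ge0$ and $r\in[0,1]$,

$$x\big(2\omega r-\omega^2-(1-e^{-Lx})r^2\big)\le H_\omega(x).\tag{6}$$

This is clear for $\omega=0$, so let $\omega>0$.

- If $1-e^{-Lx}\le\omega$, the left side is largest at $r=1$. There it equals the maximand at $y=x$.
- Otherwise, maximizing over all real $r$ bounds the left side by $\omega^2x/(e^{Lx}-1)$, which is decreasing in $x$. Let $y<x$ solve $1-e^{-Ly}=\omega$. The bound at $y$ is $y\omega(1-\omega)$, which equals the maximand at $y$.

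Average (6) over the pairs $(x_i,r_i)$. The $x_i$ have mean $1$, so Jensen's inequality gives $2\omega u-\omega^2-\Sigma\le H_\omega(1)$. Rearranging,

$$\Sigma\ge\max_{0\le\omega\le1}\ \min_{0\le y\le\min\{1,1/L\}}\Big\{y(1-e^{-Ly})+2\omega(u-y)-\omega^2(1-y)\Big\}.$$

On this domain the expression is convex in $y$ and concave in $\omega$, so the minimax theorem applies. Its maximum over $\omega$ is

$$y(1-e^{-Ly})+\frac{(u-y)_+^2}{1-y}.$$

This is at least $\varphi_L(u)$ for $y\le u$ by definition, and it is increasing for $y\ge u$. Hence $\Sigma\ge\varphi_L(u)$, and Lemma 11 gives the lower bound.

For the converse, let $x$ attain $\varphi_L(u)$. Take $\mu(n-1,x,r,D)$ with $r=(u-x)/(1-x)$. The menu $\mathbf e_0,\dots,\mathbf e_{n-1}$ earns $u$. From $1-s\ge e^{-s/(1-s)}$ we get

$$\Big(1-\frac x{n-1}\Big)^k\ge e^{-Lx}e^{-2Lx/(n-2)}\ge e^{-Lx}-\frac2{e(n-2)}.$$

Substitute this in (2) and take $D$ large. ∎

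### B.3 Proof of Proposition 5

For $n=1$ we have $P_1=C_1^2$. Let $n\ge2$, and discard the segments of probability zero. Write $\bar h=\mathbb Eh$ and $\gamma_i=1-(1-p_i)^{n-1}$.

Let a user in $A_i$ take the first sample in $A_i$, or $\theta_1$ if there is none. The mean of her chosen product is

$$\big(1-(1-p_i)^n\big)r_iv_i+(1-p_i)^{n-1}(\bar h-p_ir_iv_i)=\gamma_ir_iv_i+(1-\gamma_i)\bar h .$$

Completing the square in $\|\bar h\|$ gives

$$P_n\ge\sum_ip_i\gamma_ir_i^2+\|\bar h\|^2-\|\bar h\|\sum_ip_i\gamma_ir_i\ge Q(r,r),$$

where

$$Q(x,y)=\sum_ip_i\gamma_ix_iy_i-\frac14\Big(\sum_ip_i\gamma_ix_i\Big)\Big(\sum_ip_i\gamma_iy_i\Big).$$

Since $\bar\gamma=\sum_ip_i\gamma_i\le1$, the form $Q$ is positive semidefinite. Put $s_i=1/\gamma_i+1/(4-\bar\gamma)$. Substitution shows that $Q(x,s)=\sum_ip_ix_i$ for every $x$. Bernoulli's inequality, applied to $(1-p_i)^{-(n-1)}$, gives $p_i/\gamma_i\le p_i+(1-p_i)/(n-1)$. This bound also holds at $p_i=1$. Hence $Q(s,s)\le2+\frac13$, and

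$$C_n^2=Q(r,s)^2\le Q(s,s)\,Q(r,r)\le\tfrac73P_n .$$

For the last assertion, take $n=3$. Give mass $3\varepsilon/2$ to each of $\mathbf e_1$ and $\mathbf e_2$. Spread the remaining mass evenly over the vectors

$$-2\sqrt2\,\varepsilon(\mathbf e_1+\mathbf e_2)+\sqrt{1-16\varepsilon^2}\,\mathbf f_j,\qquad j\le\lceil\varepsilon^{-3}\rceil .$$

The menu $\mathbf e_1,\mathbf e_2,-(\mathbf e_1+\mathbf e_2)/\sqrt2$ gives $C_3\ge7\varepsilon-O(\varepsilon^2)$. Under posterior sampling, a majority user gets at most $16\varepsilon^2+O(\varepsilon^3)$ in expectation. A niche user gets $(9/2-2\sqrt2)\varepsilon+O(\varepsilon^2)$. Therefore

$$\frac{P_3}{C_3^2}\le\frac{59/2-6\sqrt2}{49}+O(\varepsilon),$$

and the constant on the right is below $0.4289$. ∎

## Appendix C. Proofs of Results in Section 4

### C.1 Proof of Lemma 6

To *shatter* a stick of length $\ell$, replace it by the pieces $\ell U_j\prod_{i<j}(1-U_i)$ for $j\ge1$, where the $U_j$ are independent and uniform on $(0,1)$. The pieces sum to $\ell$ almost surely. The $j$th piece has the law of $\ell e^{-\Gamma_j}$, where $\Gamma_j$ is the $j$th arrival time of a unit-rate Poisson process. So the expected number of pieces longer than $s$ is $(\log(\ell/s))_+$. Equivalently, the piece lengths have intensity $1/s$ on $(0,\ell)$.

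**Case $L\ge1/2$.** Shatter a unit stick with probability $1/(2L)$, and otherwise leave it whole. Let the $a_j^2$ be the pieces, padded with zeros. Then

$$L\sum_j\mathbb P(a_j>t)=L-\tfrac12+\log(1/t)=N_L(t).$$

**Case $L<1/2$.** Write $w=1/(2L)=J+1+\delta$, with $J\ge0$ an integer and $\delta\in[0,1)$. From a stick of length $w$, remove $J$ unit sticks and shatter them. Cut the rest into lengths $S$ and $1+\delta-S$, with $S$ uniform on $(\delta,1)$. Both lengths are uniform on $(\delta,1)$. Leave such a part of length $\ell$ whole with probability $\frac12(1-\delta^2/\ell^2)$, and otherwise shatter it.

At $s\in(0,1)$, these two parts contribute the intensity

$$\frac1{1-\delta}\bigg[\Big(1-\frac{\delta^2}{s^2}\Big)\mathbf 1_{\{s>\delta\}}+\frac1s\int_{\max\{s,\delta\}}^1\Big(1+\frac{\delta^2}{\ell^2}\Big)d\ell\bigg]=\frac{1+\delta}s .$$

The total intensity is therefore $w/s$ on $(0,1)$. Let the $a_j^2$ be the pieces divided by $w$, in any fixed enumeration. They sum to one, and

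$$L\sum_j\mathbb P(a_j>t)=Lw\Big(\log\frac1{wt^2}\Big)_+=N_L(t).\qquad∎$$

### C.2 Proof of Lemma 7

By increasing $a_1$, we may assume $\|a\|=1$. For $y\in[0,\infty)^G$,

$$\Big\|\sum_iy_iv_i\Big\|^2\ge\|y\|^2-\frac\varepsilon G\Big(\sum_iy_i\Big)^2\ge(1-\varepsilon)\|y\|^2\ge(1-\varepsilon)^2\langle y,a\rangle^2 .$$

Let $y$ range over probability vectors. The minimax theorem gives

$$\max_{\|\theta\|\le1}\min_i\big\{\langle v_i,\theta\rangle-(1-\varepsilon)a_i\big\}=\min_y\Big\{\Big\|\sum_iy_iv_i\Big\|-(1-\varepsilon)\langle y,a\rangle\Big\}\ge0 .$$

So the required inequalities have a solution in the unit ball. Their solution of least norm is unique, nonzero and measurable in $a$. Scaling it up to unit length preserves the inequalities, because their right sides are nonnegative. ∎

### C.3 Proof of Theorem 8

**Part 1.** Fix a sampler $q$. Put $L=k/n$ and $N(t)=L\sum_{i=1}^nq(\langle\mathbf e_i,\theta\rangle>t)$. Bessel's inequality gives

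$$\int_0^12tN(t)\,dt=L\,\mathbb E\sum_i\langle\mathbf e_i,\theta\rangle_+^2\le L .$$

For $0\le z\le k$ we have $e^z(1-z/k)^k\ge(1-z^2/k^2)^k\ge1-z^2/k$. Since $z^2e^{-z}\le1$, it follows that $(1-z/k)^k\ge e^{-z}-1/k$. Bound utility by its positive part, and apply Jensen's inequality to the average over tastes. This gives

$$\mathbb E\max_j\langle h,\theta_j\rangle\le\int_0^1\Big(1-\big(1-N(t)/k\big)^k\Big)dt\le\frac1k+\int_0^1\big(1-e^{-N(t)}\big)dt.\tag{7}$$

For each $t$, the value $N_L(t)$ maximizes $1-e^{-z}-tz/b$ over $z\ge0$. Direct integration gives $\int_0^12tN_L(t)\,dt=L$. Hence

$$\int_0^1(1-e^{-N})\,dt\le\tau(L)+\frac1b\int_0^1t\,(N-N_L)\,dt\le\tau(L).$$

This proves part 1. Since $C_n(\nu_n)=1$, it also proves the upper bound on the limit.

**Part 2.** Let $d\ge4$, and condition on the component with center $\mathbf e_i$. The alignment $W=\langle h,\mathbf e_i\rangle$ has density proportional to $e^{-V}$, where

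$$V(w)=-\kappa w-\tfrac{d-3}2\log(1-w^2).$$

Here $V'(\rho)=0$ and $V''\ge d-3$. Integration by parts gives

$$1=\mathbb E[(W-\rho)V'(W)]\ge(d-3)\,\mathbb E(W-\rho)^2 .$$

Given $W$, the part of $h$ orthogonal to $\mathbf e_i$ is centered and isotropic in $d-1$ dimensions. So $\xi=h-\rho\mathbf e_i$ satisfies $\mathbb E\langle\xi,\theta\rangle^2\le1/(d-3)$ for every unit $\theta$. Thus $\mathbb E\max_{j\le k}|\langle\xi,\theta_j\rangle|\le\sqrt{k/(d-3)}$ for every menu independent of $h$. It follows that

$$T_k(\mu_d)\le\rho\,T_k(\nu_n)+\sqrt{\frac k{d-3}},\qquad C_n(\mu_d)\ge\rho-\sqrt{\frac n{d-3}} .$$

Part 2 now follows from part 1.

**Lower bound on the limit.** Let $v_1,\dots,v_n$ be the directions from Lemma 1. Fix an integer $G\ge2$ and $\varepsilon\in(0,1/2)$. Join $i$ and $j$ by an edge if $\langle v_i,v_j\rangle<-\varepsilon/G$. This graph has no clique of size $s=\lceil1+G/\varepsilon\rceil$, because the sum of its vectors would have negative squared norm.

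By the Ramsey bound of Erdős and Szekeres (1935), a graph with at least $\binom{s+G-2}{G-1}$ vertices has a clique of size $s$ or an independent set of size $G$. This number is at most $R=s^{G-1}$. Remove independent sets of size $G$ one at a time until fewer than $R$ indices remain. Call the removed sets *groups*. For $n\ge R$ there is at least one group.

Define $q$ as the following mixture.

- With probability $\varepsilon$, return a uniform point of the sphere.
- With probability $\varepsilon$, return $v_i$ for a uniformly chosen ungrouped index, or any product if there is no such index.
- With probability $1-2\varepsilon$, choose a uniform group and draw the weights of Lemma 6. Assign $a_1,\dots,a_G$ to the members of the group in uniformly random order, and return the blend of Lemma 7.

Let $Y_i=\max_{j\le k}\langle v_i,\theta_j\rangle$ for $k=k_n$ draws from $q$. The first component gives $\mathbb E(Y_i)_-\le e^{-k\varepsilon/2}$ for every $i$. For an ungrouped index, the second gives $\mathbb E(Y_i)_+\ge1-e^{-k\varepsilon/R}$.

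A grouped index receives the weight $a_j$ with probability at least $(1-2\varepsilon)/n$, for each $j\le G$. These events are disjoint and independent of the values of the weights. Hence

$$q\big(\langle v_i,\theta\rangle>(1-\varepsilon)t\big)\ge\frac{1-2\varepsilon}n\sum_{j\le G}\mathbb P(a_j>t),$$

and so

$$\mathbb E(Y_i)_+\ge(1-\varepsilon)\int_0^1\Big[1-\exp\Big(-(1-2\varepsilon)\frac kn\sum_{j\le G}\mathbb P(a_j>t)\Big)\Big]dt.\tag{8}$$

None of these bounds depends on $d$ or $\mu$. Let $n\to\infty$, then $\varepsilon\to0$, and then $G\to\infty$. By Lemma 6, the right side of (8) tends to $\tau(L)$. Lemma 1(2) gives the lower bound on the limit.

**Rate for $k=n$.** For $L=1$ the weights satisfy $\mathbb Ea_j\le(2/3)^j$ when $j\ge2$. The function $1-e^{-z}$ is 1-Lipschitz on $[0,\infty)$. So the right side of (8) is at least $\tau(1)-O(\varepsilon+(2/3)^G)$.

Choose $G=\lfloor\sqrt{\log n}/2\rfloor$ and $\varepsilon=e^{-G}$. Then $R\le(3Ge^G)^G\le e^{3G^2}\le n^{3/4}$. The terms $e^{-n\varepsilon/2}$ and $e^{-n\varepsilon/R}$ are therefore $O(1/n)$. Since $\frac12\log\frac32>\frac15$, the total error is $O(e^{-\sqrt{\log n}/5})$. ∎

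### C.4 Proof of Theorem 9

**Part 1.** For $n=1$ we have $T_1=C_1$, so let $n\ge2$. With probability $1/2$, let $(a_1^2,\dots,a_n^2)$ be a uniformly chosen coordinate vector. Otherwise let it be Dirichlet with all parameters equal to $1/(n-1)$. By Lemma 1(3), we may apply Lemma 7 with $\varepsilon=0$ and return a product with $\langle v_i,\theta\rangle\ge a_i$ for all $i$.

For $0\le t<1$,

$$F(t):=\mathbb P(a_i\le t)=\tfrac12\big(1-\tfrac1n+t^{2/(n-1)}\big).$$

From $n$ draws, each direction receives at least $1-\int_0^1F^n\,dt$ in expectation. Let $J$ be binomial with parameters $(n,1/2)$. Expanding the power gives

$$\int_0^1F^n\,dt=\mathbb E\Big[\Big(1-\frac1n\Big)^{n-J}\frac{n-1}{n-1+2J}\Big]\le\Big(1-\frac1{2n}\Big)^n\,\mathbb E\,\frac{n-1}{n-1+2J}.$$

The inequality holds because one factor increases in $J$ and the other decreases.

The variable $Z=2J-n$ is symmetric, with $Z^2\le n^2$ and $\mathbb EZ^2=n$. Symmetrize, and bound the resulting convex function of $Z^2$ by its chord on $[0,n^2]$:

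$$
\begin{aligned}
\mathbb E\,\frac{n-1}{n-1+2J}&=\mathbb E\,\frac{(n-1)(2n-1)}{(2n-1)^2-Z^2}\le\frac{(n-1)^2}{n(2n-1)}+\frac{2n-1}{n(3n-1)}\\
&=\frac12-\frac{n-1}{2(2n-1)(3n-1)}.
\end{aligned}
$$

Thus $\int_0^1F^n\,dt\le\frac12e^{-1/2}$, and Lemma 1(2) proves part 1.

**Part 2.** Sample $v_i$ with probability $q_i$, and put $\bar v=\sum_iq_iv_i$. Let direction $v_i$ take its own item if index $i$ is drawn, and the first item otherwise. Its expected utility is

$$1-(1-q_i)^k+(1-q_i)^{k-1}\big(\langle v_i,\bar v\rangle-q_i\big)=1-\ell_i(q),$$

where $\ell_i(q)=(1-q_i)^{k-1}(1-\langle v_i,\bar v\rangle)$.

Map $q$ to the set of probability vectors supported on $\arg\max_i\ell_i(q)$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $q$. At this point, $\ell_i(q)=\ell:=\max_j\ell_j(q)$ whenever $q_i>0$.

If $q$ is a point mass, then $\ell=0$. Otherwise, convexity of $x(1-x)^{-(k-1)}$ gives

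$$1\ge1-\|\bar v\|^2=\ell\sum_i\frac{q_i}{(1-q_i)^{k-1}}\ge\ell\Big(1-\frac1n\Big)^{-(k-1)}.$$

Lemma 1(2) gives the stated bound, and $(1-1/n)^{n-1}\le1/2$ for $n\ge2$.

If $\mu$ is uniform on $\pm\mathbf e_1$, then $C_2=1$. Let $F$ be the distribution function of $\langle\mathbf e_1,\theta\rangle$ under a sampler. Two draws earn

$$\tfrac12\mathbb E|\langle\mathbf e_1,\theta_1-\theta_2\rangle|=\int_{-1}^1F(1-F)\,dt\le\tfrac12 .\qquad∎$$

### C.5 Proof of Theorem 10

The communication cost in (1) cancels in every difference, so we omit it. By Lemma 2 with $\eta=d^{-2}$, it suffices to prove each lower bound for a single posterior.

**Coordination, upper bound.** Given $n$, let $k=n\lceil\log d+\log\log d+1\rceil$. Theorem 9(2), together with $T_1=C_1$, gives

$$T_k\ge C_n-e^{-(k-1)/n}\ge C_n-\frac1{d\log d}$$

for every posterior. The extra search cost is $\lambda_s\log(k/n)=c_s(\log\log d+o(1))/d$.

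**Coordination, lower bound.** Take $\mu=\nu_d$, so that $\Pi^C\ge1-\lambda_s\log d$. A tuned menu of size $k=Ld$ falls short of this value by $\Delta=1-T_k+\lambda_s\log L$. Let $L_0=\log d-\log\log d$. For large $d$, Theorem 8(1) gives the following bounds.

- If $L<1$, then $T_k\le T_d$, so $\Delta\ge1-\tau(1)-1/d-\lambda_s\log d\ge1/4$.
- If $1\le L\le L_0$, then $\Delta\ge\frac12e^{-L}-1/d\ge(\frac12\log d-1)/d$.
- If $L>L_0$, then $\Delta\ge\lambda_s\log L_0$.

In every case $\Delta\ge c_s(\log\log d-o(1))/d$.

**Posterior sampling, upper bound.** Given $n$, take $k=dn$. Theorem 4 and (3) give

$$P_k\ge C_n^2-\frac3d\ge C_n-\frac14-\frac3d .$$

The extra search cost is $c_s(\log d)/d$. The middle inequality in the theorem holds because $\Pi^T\le\Pi^C$.

**Posterior sampling, lower bound.** Let $h=\frac12\mathbf e_1+\frac{\sqrt3}2Y$, with $Y$ uniform among the unit vectors orthogonal to $\mathbf e_1$. Then $\Pi^T\ge T_1=1/2$.

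A posterior sample has utility $\frac14+\frac34X$, where $X$ has the law of one coordinate of a uniform point of $\mathcal S^{d-2}$. The standard bound $\mathbb Ee^{sX}\le e^{s^2/(2(d-1))}$ gives $P_k\le\frac14+\sqrt{2\log k/(d-1)}$. Subtracting the search cost and maximizing over $\log k\ge0$,

$$\Pi^P\le\frac14+\frac d{2c_s(d-1)}.$$

Hence $\Pi^T-\Pi^P\ge\frac14-\frac1{2c_s}-o(1)$. ∎
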